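# A Norm Threshold for Generalization in Gated Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gates let a recurrent neural network (RNN) keep information for a long time. Existing norm-based bounds for gated RNNs, however, depend on the width, and they grow polynomially with the sequence length $T$ unless the gates force the network to forget. In this paper, we determine which constraints on the spectral norm $s$ and the Frobenius norm $B$ of the recurrent weights control an RNN with an update gate. If $B^2\le c\log(1/s)$, the Rademacher complexity on $n$ sequences is $\mathrm{polylog}(nT)/\sqrt n$, for any width, input dimension and gate biases. If $B^2\ge C\log(2/s)$ and the input weights may exceed a constant depending on $s$, learning requires $e^{\Omega(T)}$ examples when the size is unrestricted, and $\Omega(T)$ examples at a fixed size. Consequently, the critical spectral norm at width $d$ is of order $\sqrt{\log d/d}$, whereas any value below one suffices without gates. The lower bound also holds for gated recurrent units, and so does the upper bound under one further condition. For long short-term memory networks, the lower bound holds at every positive norm.

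## 1. Introduction

Gated RNNs are sequence models in which each hidden unit decides, at every step, how much of its content to overwrite. The best known are the long short-term memory (LSTM) [1] and the gated recurrent unit (GRU) [2], which are widely used for speech, language and time series. The update gate RNN (UGRNN) [3] retains only the overwriting gate.

The statistical theory of these models is much less developed than their use. The VC dimension of an RNN with unrestricted weights can grow linearly with the sequence length [4], so guarantees for long sequences require some restriction. Following the theory of feed-forward networks [5, 6], the usual restrictions are on the norms of the weight matrices [7, 8, 9]. For vanilla RNNs, a recurrent matrix of spectral norm below one removes the dependence on the length. It also makes the network forget its inputs at a geometric rate.

For gated networks, Chen, Li and Zhao [9] proved bounds that are polynomial in the width. These are also polynomial in the length, unless the largest forget gate plus certain recurrent norms is at most one. The stability conditions in [10, 11] likewise use bounds on the gates. This leaves a basic question open. *Which norm constraints make a gated RNN learnable from a number of examples that is independent of its size and nearly independent of the length, when its gates are free to close?*

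In this paper, we answer this question for the UGRNN, up to the constant in the threshold. The Frobenius norm must be at most of order $\sqrt{\log(1/s)}$, where $s$ is the spectral norm. Below this threshold we obtain the rate $n^{-1/2}$ up to logarithms. Above it, the sample complexity is exponential in the length. In particular, no positive bound on the spectral norm is sufficient by itself.

The reason is that gates let different units read the state at different times. The spectral norm limits what all rows of a matrix can extract from one vector. If each row may wait for a vector that suits it, only the Frobenius norm limits the total. Preparing those vectors occupies other units, and this cost produces the logarithm.

## 2. Contributions and related work

Our results are the following.

- We prove a stability lemma for linear systems with arbitrary gate schedules (Lemma 1). Its condition is sharp up to constants.
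- We bound the Rademacher complexity of the UGRNN and the GRU with no dependence on the width, the input dimension or the gate biases (Theorem 1). At a fixed size, the length enters only through $\log\log T$ (Theorem 2).
- We prove lower bounds on the other side of the threshold (Theorem 3), and identify the critical spectral norm at each width (Corollary 2).
- We show that the LSTM has no corresponding stable region (Theorem 4).

**Table 1.** Dependence of the sample complexity on $T$ at a constant margin. The upper bounds hold for every norm of the input weights. The lower bounds hold once that norm exceeds a constant independent of $T$.

| Network and recurrent norms | Any size | Fixed size |
|---|---|---|
| UGRNN, $B^2\le c\log(1/s)$ | $\mathrm{polylog}\,T$ | $O(\log\log T)$ |
| UGRNN or GRU, $B^2\ge C\log(2/s)$ | $e^{\Omega(T)}$ | $\Omega(T)$ |
| LSTM, any $s,B>0$ | $e^{\Omega(T)}$ | $\Omega(T)$ |

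Apart from [9], the closest bounds concern stable state-space models with linear time-invariant recurrences [12] and sigmoid RNNs with injected noise [13]. Feed-forward networks under spectral and Frobenius constraints are studied in [6, 14, 15]. Kanai et al. [16] constrain the spectral norm in a GRU to prevent exploding gradients, based on a local analysis at the origin. Theorem 3 shows that such a constraint cannot give a guarantee for all inputs.

Our proofs use several known ideas. We view gating as an asynchronous iteration. With arbitrary delays, such iterations are governed by the spectral radius of the entrywise absolute value of the matrix [17]. Gates introduce no delays, and Lemma 1 exploits this. Theorem 1 combines Maurey's sampling [18] with multilevel Monte Carlo and multilevel Picard iteration [19, 20]. Daniely and Granot [21] used a multilevel estimator for two-layer networks. Theorem 2 follows the route taken for vanilla RNNs in [9, 22], which propagates a weight perturbation through the recurrence and then covers the weight matrices. The lower bounds store many labels in one weight, as in [4], using the interval-covering argument of one-dimensional dynamics [23].

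Section 3 states the upper bounds, Section 4 the lower bounds, and Section 5 discusses what remains. All proofs are in the appendices.

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The logistic function is $\sigma$, and $\odot$ is the entrywise product. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3. Generalization bounds of gated RNNs

### 3.1. Gated RNNs and the risk function

Given $X=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^{d_x}$, a GRU of width $d$ starts from $h_0=0$ and computes
$$
\begin{aligned}
z_t&=\sigma(U_zh_{t-1}+W_zx_t+b_z), & r_t&=\sigma(U_rh_{t-1}+W_rx_t+b_r),\\
c_t&=\tanh\big(r_t\odot (U_ch_{t-1})+W_cx_t\big), & h_t&=(1-z_t)\odot h_{t-1}+z_t\odot c_t .
\end{aligned}
$$
Its output is $f(X)=v^\top h_T$. This is the common form in which the reset gate $r_t$ acts after the matrix product. The UGRNN is obtained by setting $r_t=1$ and $U_r=0$, $W_r=0$. A bias in $c_t$ can be supplied by a constant input coordinate. We stack $U_z,U_r,U_c$ into one matrix $U$, and $W_z,W_r,W_c$ into $W$.

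Let $\ell(\cdot,y)$ be a $\rho$-Lipschitz loss with values in $[0,1]$. We write $\mathcal R(f)=\mathbb E\,\ell(f(X),y)$ for the risk and $\widehat{\mathcal R}(f)$ for its average over an i.i.d. sample $S$ of size $n$. With independent uniform signs $\epsilon_\nu$, the empirical Rademacher complexity is
$$\mathfrak R_S(\mathcal F)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1n\sum_{\nu=1}^n\epsilon_\nu f(X_\nu).$$

### 3.2. Assumptions

**Assumption 1.** $\|x_t\|\le1$ for all $t$.

**Assumption 2.** $\|U\|_{\rm op}\le s$, $\|U\|_F\le B$, $\|W\|_F\le\Gamma$ and $\|v\|\le1$, where $B,\Gamma\ge1$.

**Assumption 3.** For the UGRNN, $s\le e^{-3000B^2}$. For the GRU, $s\le e^{-3000B^2}/\Gamma$.

Let $\mathcal F_T$ be the class of networks of the chosen type that satisfy Assumption 2, over all widths and all biases. Let $\mathcal F_{T,d}$ be its subclass of width $d$.

**Remark.** Nothing is assumed about the values of the gates. With $\Gamma$ of order $\log T$, a gate can be nearly one on some inputs and below $T^{-2}$ on the others. A unit can then store a selected value for the whole sequence.

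### 3.3. A stability lemma

Let $H$ be a Euclidean space. A real matrix with $d$ columns acts on $H^d$ by forming linear combinations of the coordinates.

**Lemma 1.** *Let $A$ have $d$ columns and row blocks $A_1,\dots,A_d$, and suppose that*
$$24\big(\|A\|_{\rm op}\|A\|_F\big)^{1/2}e^{10\|A\|_F^2}\le1 .$$
*Let $\gamma\in[0,\infty)^d$, and let $e_t\in H^d$ satisfy $e_0=0$ and*
$$e_{t,i}=(1-\zeta_{t,i})e_{t-1,i}+\zeta_{t,i}w_{t,i},\qquad \zeta_{t,i}\in[0,1],\qquad \|w_{t,i}\|\le\|A_ie_{t-1}\|+\gamma_i .$$
*Then $\|e_t\|\le12e^{10\|A\|_F^2}\|\gamma\|$ for all $t$.*

**Remark.** When $\|A\|_F<1$, bounding each coordinate separately gives $\|e_t\|\le\|\gamma\|/(1-\|A\|_F)$. The content of the lemma is the range $\|A\|_F\ge1$.

### 3.4. The Rademacher complexity for networks of any size

**Theorem 1.** *Under Assumptions 1–3, for every $d_x$ and every sample,*
$$\mathfrak R_S(\mathcal F_T)\le\frac{e^{CB^2}\big(\Gamma+\log(nT)\big)^9}{\sqrt n}.$$

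**Remark for Theorem 1.** The rate $n^{-1/2}$ is optimal already for one unit. The proof approximates the trajectory by successive corrections. Large corrections are estimated from many units computed coarsely, and small ones from a few units computed accurately. Up to logarithms, accuracy $\varepsilon$ then costs $\varepsilon^{-2}$ coefficients in total.

### 3.5. The covering number for networks of fixed size

**Theorem 2.** *Under Assumptions 1–3, for $0<\varepsilon\le1$, the class $\mathcal F_{T,d}$ has an $\varepsilon$-cover in the supremum norm whose log-cardinality is at most*
$$\mathcal H(\varepsilon)=Cd(d+d_x)\Big(B^2+\log\frac{d\,\Gamma\log(3T)}{\varepsilon}\Big).$$

### 3.6. The generalization bounds

**Corollary 1.** *Under Assumptions 1–3, each of the following holds with probability at least $1-\delta$.*

*(a) For all $f\in\mathcal F_T$,*
$$\mathcal R(f)\le\widehat{\mathcal R}(f)+\frac{\rho\, e^{CB^2}(\Gamma+\log(nT))^9}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

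*(b) For all $f\in\mathcal F_{T,d}$,*
$$\mathcal R(f)\le\widehat{\mathcal R}(f)+\frac{2\rho}n+\sqrt{\frac{\mathcal H(1/n)+\log(1/\delta)}{2n}}.$$

Part (a) follows from Theorem 1, the contraction lemma and the standard Rademacher bound [24, Theorem 3.3]. Part (b) is Hoeffding's inequality applied to the cover in Theorem 2.

## 4. Lower bounds for gated RNNs

A class *shatters* $X_1,\dots,X_M$ if, for all signs $\epsilon_\nu$, some member satisfies $\epsilon_\nu f(X_\nu)\ge1/8$ for every $\nu$. Its Rademacher complexity on these sequences is then at least $1/8$. Moreover, any learner given at most $M/2$ examples has expected error at least $1/4$ on some distribution that is realizable with margin $1/8$. This follows by taking the uniform distribution on the sequences and random labels. All sequences below have length $T$ and satisfy Assumption 1.

**Theorem 3.** *For every $s\in(0,1]$ there are $\Gamma$, $P\le e^{C\log^2(2/s)}$ and $d\le Cs^{-2}\log(2/s)$, depending only on $s$, with the following property. Let $L=\lfloor T/(2P)\rfloor$ and $1\le N\le4^L$. The UGRNNs of width $d$ and input dimension $2d+N$ with*
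$$\|U\|_{\rm op}\le s,\qquad\|U\|_F^2\le C\log(2/s),\qquad\|W\|_F\le\Gamma,\qquad\|v\|\le1$$
*shatter $NL$ sequences. The same statement holds for GRUs.*

**Remark for Theorem 3.** Taking $N=4^L$ gives the exponential bound in Table 1, and $N=1$ gives the linear one. The construction has zero biases, and its gates depend only on the current input.

**Corollary 2.** *Consider UGRNNs of a sufficiently large width $d$ with $\|U\|_{\rm op}\le s$, $\|W\|_F\le\Gamma$ and $\|v\|\le1$.*

*(a) If $s\le c\sqrt{\log d/d}$, then for all $\Gamma$ and $d_x$ they shatter $O(\log\log T)$ sequences as $T\to\infty$.*

*(b) If $s\ge C\sqrt{\log d/d}$, then for some $\Gamma$ and $d_x$ they shatter $\Omega(T)$ sequences.*

An LSTM has a memory $\bar h_t$ and three separate logistic gates:
$$\bar h_t=\mathsf f_t\odot\bar h_{t-1}+\mathsf i_t\odot\tanh(U_ch_{t-1}+W_cx_t),\qquad h_t=\mathsf o_t\odot\tanh\bar h_t .$$
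Since $\mathsf f_t$ and $\mathsf i_t$ need not sum to one, a unit can accumulate its input, which is also why LSTMs can count [25]. This removes the threshold.

**Theorem 4.** *For every $s\in(0,1]$ there are $\Gamma$ and $P$ such that, with $L$ and $N$ as in Theorem 3, LSTMs of width $3$ and input dimension $12+N$ with $\|U\|_F\le s$, $\|W\|_F\le\Gamma$ and $\|v\|\le 1$ shatter $NL$ sequences.*

## 5. Discussion

An update gate allows long memory together with a sample complexity that is independent of the size and nearly independent of the length. The recurrent weights must then be controlled mainly through their Frobenius norm, since reducing the spectral norm relaxes that requirement only logarithmically.

The constants on the two sides of the threshold are far apart, and we have not optimized them or the exponent in Theorem 1. The lower bounds are worst-case statements, and near the threshold they need very long sequences. For the GRU, Assumption 3 contains an additional factor $\Gamma$, so we have not located its threshold as precisely as that of the UGRNN.

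## Appendix A. Proof of Lemma 1

We may assume $A\ne0$. Put $\kappa=3(\|A\|_{\rm op}\|A\|_F)^{1/2}$, so that $\kappa\ge\|A\|_{\rm op}$. For $y\in H^d$ and a set $N$ of coordinates, let $y_N$ be $y$ with the other coordinates set to zero.

**Lemma A.1.** *For every chain $\mathcal N$ of nested sets,*
$$\Big(\sum_i\max_{N\in\mathcal N}\|A_iy_N\|^2\Big)^{1/2}\le\kappa\|y\|.$$

**Proof.** Let $\|y\|=1$ and $m=\lceil\|A\|_F/\|A\|_{\rm op}\rceil$. Group the sets by the value of $\lfloor m\|y_N\|^2\rfloor$. Represent group $0$ by the empty set, and every other group by its smallest set. There are at most $m$ nonempty representatives, and each $y_N$ is within $m^{-1/2}$ of the vector of its representative. The left side is therefore at most $\sqrt m\,\|A\|_{\rm op}+\|A\|_F/\sqrt m\le\kappa$. ∎

**Reduction to binary gates.** Write $w_{t,i}=D_{t,i}A_ie_{t-1}+\xi_{t,i}$, where $D_{t,i}$ is a linear contraction and $\|\xi_{t,i}\|\le\gamma_i$. Define a random process with $y_0=0$ as follows. Independently for each $(t,i)$, with probability $\zeta_{t,i}$, coordinate $i$ is *written* at time $t$ and receives $D_{t,i}A_iy_{t-1}+\xi_{t,i}$. Otherwise it keeps its value. By linearity and independence, $\mathbb Ey_t=e_t$.

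It thus suffices to bound finite processes that start at zero, change only by writes, and satisfy
$$\|y_{t,i}\|\le\|A_iy_{t-1}\|+\gamma_i\quad\text{at every write.}\tag{A.1}$$
Define the *mass* of a set $I$ of coordinates as $\sum_{i\in I}\|A_i\|_F^2$.

**Claim.** For $0\le k\le\lceil4\|A\|_F^2\rceil$ and every $\gamma$, if the coordinates that are ever written have mass at most $k/4$, then $\max_t\|y_t\|\le12^k\|\gamma\|$.

Since $12^4\le e^{10}$, the claim implies the lemma. The hypothesis of the lemma also gives $\kappa12^{k-1}\le1/8$ in this range of $k$.

We use induction on $k$. The case $k=0$ is immediate from (A.1). For $k\ge1$, let $Y=\max_u\|y_u\|$ be attained at time $t$. Let $\tau\ge0$ be the smallest time such that the set $I_1$ of coordinates written during $(\tau,t]$ has mass at most $(k-1)/4$.

For $\tau\le u\le t$, write $y_u=y'_u+(y_\tau)_{N_u}$, where $N_u$ contains the coordinates not written during $(\tau,u]$. The sets $N_u$ are nested. The process $y'$ starts from zero at time $\tau$ and writes only in $I_1$. It satisfies (A.1) with $\gamma_i+\max_u\|A_i(y_\tau)_{N_u}\|$ in place of $\gamma_i$. By Lemma A.1 and the induction hypothesis,
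$$\|(y_t)_{I_1}\|\le12^{k-1}(\|\gamma\|+\kappa Y).$$

If $\tau=0$, all other coordinates of $y_t$ vanish. Otherwise, let $I_2$ contain the coordinates written at time $\tau$ and not during $(\tau,t]$. They all read the same vector $y_{\tau-1}$, so $\|(y_t)_{I_2}\|\le\kappa Y+\|\gamma\|$. By the minimality of $\tau$, the set $I_1\cup I_2$ has mass greater than $(k-1)/4$. The remaining coordinates that are ever written therefore have mass less than $1/4$. By (A.1), their part of $y_t$ has norm at most $Y/2+\|\gamma\|$. Adding the three bounds gives
$$Y\le(12^{k-1}+2)\|\gamma\|+\Big(\frac18+\frac18+\frac12\Big)Y .$$
Hence $Y\le4(12^{k-1}+2)\|\gamma\|\le12^k\|\gamma\|$. ∎

## Appendix B. Perturbation of gated RNNs

### B.1. A single unit

Let $U_i$ consist of the $i$-th rows of $U_z,U_r,U_c,0$, and let $W_i$ consist of the $i$-th rows of $W_z,W_r,0,W_c$. Unit $i$ receives the signal $U_ih_{t-1}+W_ix_t\in\mathbb R^4$.

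A *cell* $\Phi_b$, with $b\in\mathbb R^2$, maps a signal $(a_t)$ to the scalar sequence given by $h_0=0$ and
$$h_t=(1-z_t)h_{t-1}+z_t\psi(a_t),\qquad z_t=\sigma(a_t^{(1)}+b^{(1)}).$$
For the UGRNN, $\psi(a)=\tanh(a^{(3)}+a^{(4)})$. For the GRU, we use
$$\psi(a)=\tanh\big(\sigma(a^{(2)}+b^{(2)})[a^{(3)}]_1+a^{(4)}\big),$$
where $[\cdot]_u$ is the projection onto $[-u,u]$. We show below that this clipping does not change the network. In both cases $|\psi|\le1$, $\psi(0)=0$, and $\psi$ is $2$-Lipschitz.

**Lemma B.1.** *Let $h=\Phi_b(a)$, $h'=\Phi_b(a')$ and $e=h'-h$.*

*(a) We have $e_t=(1-\zeta_t)e_{t-1}+\zeta_tw_t$ with $\zeta_t\in[0,1]$ and $|w_t|\le4\|a'_t-a_t\|$. In particular, $\Phi_b$ is $4$-Lipschitz in the supremum norm over time.*

*(b) If $\|a'_t-a_t\|\le1$ for all $t$, such a representation holds with $\zeta_t=z_t$, the gate of the signal $a$, and with $|w_t|\le6\|a'_t-a_t\|$.*

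**Proof.** (a) The one-step map has derivative $1-z$ in $h$. Its derivative in $a$ has norm at most $z(1-z)|\psi-h|+2z\le4z$. Integrate along the segment from $(h_{t-1},a_t)$ to $(h'_{t-1},a'_t)$, and let $\zeta_t$ be the average of $z$ on it.

(b) We have
$$e_t=(1-z_t)e_{t-1}+z_t\big(\psi(a'_t)-\psi(a_t)\big)+(z'_t-z_t)\big(\psi(a'_t)-h'_{t-1}\big).$$
Since $\log\sigma$ is $1$-Lipschitz, $|z'_t/z_t-1|\le2\|a'_t-a_t\|$, and the bound follows. ∎

**Lemma B.2.** *Let $R,\bar\alpha\ge1$ and $0<\tau\le1$. Consider the normalized cells $\Phi_{\alpha,b}(a)=\Phi_b(\alpha a)/\alpha$, with $0<\alpha\le\bar\alpha$ and $b\in\mathbb R^2$, on signals with $\|a_t\|\le R$. They are $4$-Lipschitz and bounded by $2R$. The family contains a uniform $\tau$-net of size at most $(2\bar\alpha R\log(3T)/\tau)^C$, and so does its subfamily with $\alpha=1$.*

**Proof.** The first two properties follow from Lemma B.1(a) and $|\psi(a)|\le2\|a\|$.

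Projecting the biases onto $[-\beta,\beta]$ changes each gate by at most $e^{\bar\alpha R-\beta}$, and the output by at most $CRTe^{\bar\alpha R-\beta}$. This is at most $\tau/2$ for $\beta=\bar\alpha R+\log(CRT/\tau)$.

The normalized candidate is $\tanh(\alpha y)/\alpha$, where $y$ equals $a^{(3)}+a^{(4)}$ or $\sigma(\alpha a^{(2)}+b^{(2)})[a^{(3)}]_{1/\alpha}+a^{(4)}$. For fixed $y$, both $\tanh(\alpha y)/\alpha$ and $[y]_{1/\alpha}$ are $y^2$-Lipschitz in $\alpha$. So the candidate is $CR^2$-Lipschitz in $(\alpha,b)$, and the argument of the update gate is $CR$-Lipschitz. The integration in Lemma B.1(a) shows that the output is $CR^2$-Lipschitz in $(\alpha,b)$. A grid in $(0,\bar\alpha]\times[-\beta,\beta]^2$ gives the net. ∎

### B.2. The network

Fix the sample. For an array $g$ indexed by the sequence $\nu$, the time $t$ and the unit $i$, put
$$\|g\|_*=\Big(\sum_i\max_{\nu,t}\|g_{\nu,t,i}\|^2\Big)^{1/2}.$$
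We omit $\nu$ from now on, and state arrays vanish at $t=0$. Write $(Ug)_{t,i}=U_ig_{t-1}$ and $(Wx)_{t,i}=W_ix_t$, and let $\Phi$ apply to each unit its own cell. The network then reads $h=\Phi(Uh+Wx)$. Note that $\|Ug\|_*\le B\|g\|_*$ and $\|Wx\|_*\le\Gamma$.

Set $K=e^{1500B^2}$. By Assumption 3, Lemma 1 applies to $A=12U$, because $288\sqrt B\,e^{-60B^2}\le1$. In that lemma, $e_{t,i}$ is a convex combination of $0$ and the $w_{u,i}$. Hence
$$\|e_{t,i}\|\le\gamma_i+144\|U_i\|_F\,e^{1440B^2}\|\gamma\|.$$
If the same $\gamma$ serves for all sequences, it follows that
$$\|e\|_*\le\frac{K}{24B}\|\gamma\|.\tag{B.1}$$

**Lemma B.3.** *If $h=\Phi(Uh+\xi)$ and $h'=\Phi(Uh'+\xi')$, then $\|h'-h\|_*\le K\|\xi'-\xi\|_*$.*

**Proof.** Combine Lemma B.1(a) with (B.1), taking $\gamma_i=4\max\|\xi'_{t,i}-\xi_{t,i}\|$. ∎

For $\lambda\in[0,1]$, let $h^\lambda=\Phi(Uh^\lambda+\lambda Wx)$, and let $a^\lambda=Uh^\lambda+\lambda Wx$. The trajectory for $\lambda=0$ is zero, so
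$$\|h^\lambda-h^{\lambda'}\|_*\le K\Gamma|\lambda-\lambda'|,\qquad\|h^\lambda\|_*\le K\Gamma.\tag{B.2}$$
For the GRU, this gives $|a^{(3)}|\le sK\Gamma\le1$. The clipping is therefore inactive, and the clipped network equals the original one.

**Lemma B.4.** *Let $J=\lceil\log_2(4K)\rceil$ and $\eta\le K^{-2}$. Suppose that $\|g^0-h^\lambda\|_*\le\eta$, and that for $1\le j\le J$ we have $g^j=\Phi(\tilde a^j)$ with*
$$\|\tilde a^j_{t,i}-a^\lambda_{t,i}\|\le\|U_i(g^{j-1}-h^\lambda)_{t-1}\|+\gamma^j_i,\qquad\|\gamma^j\|\le\frac\eta{8K}.\tag{B.3}$$
*Then $\|g^j-h^\lambda\|_*\le K2^{-j}\eta$, and in particular $\|g^J-h^\lambda\|_*\le\eta/4$. The bound at step $j$ uses (B.3) only up to step $j$.*

**Proof.** Put $e^j=g^j-h^\lambda$, and assume the bound for all indices below $j$. For $l\le j$, the left side of (B.3) is at most $BK\eta+\eta\le1$. So Lemma B.1(b) applies to $e^1,\dots,e^j$, all with the *same* gates, namely those of $h^\lambda$.

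Let $E_{t,i}=(2^le^l_{t,i})_{l=1}^j\in H=\mathbb R^j$. Then $E$ satisfies the recursion of Lemma 1 with $A=12U$ and
$$\gamma_i=12\|U_i\|_F\,\eta+6\sum_{l\le j}2^l\gamma^l_i .$$
Since $2^J\le8K$, we have $\|\gamma\|\le24B\eta$. Now (B.1) gives $2^j\|e^j\|_*\le\|E\|_*\le K\eta$. ∎

## Appendix C. Proofs of the upper bounds

### C.1. Proof of Theorem 1

Fix a network in $\mathcal F_T$, and put
$$\alpha_i^2=\|U_i\|_F^2+\|W_i\|_F^2+1/d,\qquad\bar\alpha=2B\Gamma,\qquad R=2K\Gamma.$$
Then $\|\alpha\|\le\bar\alpha$, and $\|a^\lambda_{t,i}\|\le\alpha_iR$ by (B.2). By a *row* we mean either one of the four rows of some $U_i$, with weight $\alpha(u)=\alpha_i$, or the vector $v$, with weight $1$. Thus $\|u\|\le\alpha(u)$ and $\sum_u\alpha(u)^2\le5\bar\alpha^2$.

**Lemma C.1.** *Let $\Delta$ be a state array, and let at most $D$ positive integers $M$ be given. There is one sequence of units $i_1,i_2,\dots$ such that, for each given $M$, some coefficients $|\theta_{u,m}|\le2\bar\alpha$ satisfy*
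$$\sum_u\max_{\nu,t}\Big|u^\top\Delta_t-\alpha(u)\sum_{m\le M}\theta_{u,m}\frac{\Delta_{t,i_m}}{\alpha_{i_m}}\Big|^2\le\frac{C\bar\alpha^2\|\Delta\|_*^2\,D\log(2nT)}M .$$

**Proof.** We may assume $\|\Delta\|_*=1$. Let $\delta_i=\max_{\nu,t}|\Delta_{t,i}|$ and $\pi_i=\frac12(\delta_i^2+\alpha_i^2/\|\alpha\|^2)$. Draw the $i_m$ independently from $\pi$.

For a row $u$, let $\tilde u_i=u_i$ if $|u_i|\le\alpha(u)\sqrt{M\pi_i}$, and $\tilde u_i=0$ otherwise. Since $\delta_i\le\sqrt{2\pi_i}$,
$$|(u-\tilde u)^\top\Delta_t|\le\sum_i\frac{u_i^2\delta_i}{\alpha(u)\sqrt{M\pi_i}}\le\alpha(u)\sqrt{2/M}.$$
Set $\theta_{u,m}=\tilde u_{i_m}\alpha_{i_m}/(\alpha(u)M\pi_{i_m})$. Since $\alpha_i\le\bar\alpha\sqrt{2\pi_i}$, we have $|\theta_{u,m}|\le2\bar\alpha$.

The resulting estimate is the average of the $M$ independent variables $\tilde u_{i_m}\Delta_{t,i_m}/\pi_{i_m}$, whose mean is $\tilde u^\top\Delta_t$. Symmetrize, and apply the sub-Gaussian maximal inequality conditionally on the indices. The expected maximum over $(\nu,t)$ of the squared deviation is at most
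$$\frac{C\log(2nT)}M\sum_i\frac{u_i^2\delta_i^2}{\pi_i}\le\frac{C\alpha(u)^2\log(2nT)}M .$$
Sum over the rows, multiply by $M$, and sum over the given values of $M$. Some realization does not exceed the expectation of this sum. ∎

The next lemma is a form of Zhang's covering bound for linear classes [26].

**Lemma C.2.** *For $\tau>0$ there is a set $\Omega_\tau\subset\mathbb R^{d_x}$, depending only on $\tau$ and the sample, with $\log|\Omega_\tau|\le\tau^{-2}\log(2nT+1)$ and the following property. Every $\|w\|\le1$ has an $\omega\in\Omega_\tau$ with $|(w-\omega)^\top x|\le\tau$ at all $nT$ inputs.*

**Proof.** Start from $\omega=0$. While some input $x$ violates the bound, add $\pm\tau x$ to $\omega$, with the sign of $(w-\omega)^\top x$. Each step lowers $\|w-\omega\|^2$ by at least $\tau^2$, so there are at most $\tau^{-2}$ steps. Let $\Omega_\tau$ contain all sums of at most $\tau^{-2}$ such terms. ∎

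Fix $\varepsilon\in[1/n,1]$. We construct an $\varepsilon$-cover of $\mathcal F_T$ on the sample.

**Step 1: stages and levels.** Lemma B.4 is local, so we first raise the input scale slowly and then raise the accuracy. Let $p_0=\lceil2K^3\Gamma\rceil$. For the stages $p=1,\dots,p_0+\lceil\log_2(1/\varepsilon)\rceil$, put
$$\lambda_p=\min\{1,p/p_0\},\qquad\eta_p=K^{-2}2^{-\max\{p-p_0,0\}} .$$
Each stage consists of $J$ levels. Number all levels consecutively as $j=1,\dots,D$. Let $\varepsilon_j=\eta_p$ for a level in stage $p$, and let $\varepsilon_{D+1}=\varepsilon_D$. Then $\varepsilon/(2K^2)\le\varepsilon_D\le\varepsilon$. With a large absolute constant $C_1$, define the integers
$$\Lambda=\lceil C_1\bar\alpha^2K^4D^3\log(2nT)\rceil,\qquad M_{jr}=\Lambda(\varepsilon_r/\varepsilon_j)^2\quad(r<j\le D+1),\qquad N_r=M_{D+1,r}.$$
None of these numbers depends on the network.

**Step 2: the approximation.** We define arrays $g^j$ for all $d$ units, starting from $g^0=0$. Once $g^r$ is defined, apply Lemma C.1 to $\Delta^r=g^r-g^{r-1}$ and the integers $M_{jr}$, $j>r$. This gives units $i^r_1,\dots,i^r_{N_r}$ and coefficients $\theta^{jr}$. For a level $j$ in stage $p$, set $g^j=\Phi(\tilde a^j)$, where
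$$\frac{\tilde a^j_{t,i}}{\alpha_i}=\Pi\Big(\sum_{r<j}\sum_{m\le M_{jr}}\theta^{jr}_{i,m}\frac{\Delta^r_{t-1,i^r_m}}{\alpha_{i^r_m}}+\omega^j_ix_t\Big).\tag{C.1}$$
Here $\theta^{jr}_{i,m}\in\mathbb R^4$ collects the coefficients of the rows of $U_i$, and $\Pi$ is the projection onto the ball of radius $R$. The rows of $\omega^j_i$ approximate those of $\lambda_pW_i/\alpha_i$ as in Lemma C.2, with $\tau=\varepsilon_j/\sqrt\Lambda$.

We claim that stage $p$ starts within $\eta_p$ of $h^{\lambda_p}$, that its levels satisfy (B.3), and that $\|\Delta^j\|_*\le2K\varepsilon_j$. We prove this by induction on the level. The first stage starts correctly by (B.2).

Note that $\sum_{r<j}\Delta^r=g^{j-1}$, and that $\Pi$ does not increase the distance to $a^{\lambda_p}_{t,i}/\alpha_i$. So the first inequality in (B.3) holds with
$$\|\gamma^j\|\le\sum_{r<j}C\bar\alpha K\varepsilon_r\sqrt{\frac{D\log(2nT)}{M_{jr}}}+\frac{2\bar\alpha\varepsilon_j}{\sqrt\Lambda}\le\frac{\varepsilon_j}{8K},\tag{C.2}$$
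by the choice of $\Lambda$. By Lemma B.4, both $g^{j-1}$ and $g^j$ are within $K\varepsilon_j$ of $h^{\lambda_p}$, which bounds $\Delta^j$. The stage ends within $\eta_p/4$ of $h^{\lambda_p}$. If $p<p_0$, the target then moves by at most $\eta_p/2$, by (B.2), and $\eta_{p+1}=\eta_p$. If $p\ge p_0$, the target stays fixed and $\eta_{p+1}=\eta_p/2$. In both cases the next stage starts correctly, which proves the claim.

Finally, put
$$\hat f=\sum_{r\le D}\sum_{m\le N_r}\theta^{D+1,r}_{v,m}\,\frac{\Delta^r_{T,i^r_m}}{\alpha_{i^r_m}}.$$
The computation in (C.2) gives $|\hat f-v^\top g^D_T|\le\varepsilon/8$. Since $\|g^D-h^1\|_*\le\varepsilon/4$, we have $|\hat f-f|\le\varepsilon/2$ on the sample.

**Step 3: counting.** To compute $\hat f$ we need $g^j_i/\alpha_i$ only for the units $i=i^j_m$ and $i=i^{j+1}_m$. Call these the *nodes* of level $j$, counted with repetition. There are at most $2N_j$ of them. By (C.1), a node is specified by

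- a normalized cell,
- at most $4D\Lambda/\varepsilon_j^2$ real coefficients, and
- four elements of a set of log-cardinality at most $\Lambda\varepsilon_j^{-2}\log(2nT+1)$.

The wiring between nodes depends only on the numbers $M_{jr}$, so the identities of the sampled units need not be recorded. Since $N_j=\Lambda\varepsilon_j^2/\varepsilon_D^2$, the factors $\varepsilon_j^2$ cancel. Including the output, there are at most
$$Q=9D^2\Lambda^2/\varepsilon_D^2$$
coefficients and at most $Q$ nodes. The choices of all the $\omega$'s have log-cardinality at most $Q\log(2nT+1)$.

Round the coefficients to a grid of mesh $\tau$ in $[-2\bar\alpha,2\bar\alpha]$, and replace the cells by members of the $\tau$-net in Lemma B.2. Nodes are bounded by $2R$ and cells are $4$-Lipschitz. So if all earlier nodes change by at most $E$, those of the next level change by at most $CQR\bar\alpha(E+\tau)$. The same holds for the output. With $\tau=\varepsilon(CQR\bar\alpha)^{-D-1}$, the output changes by at most $\varepsilon/2$.

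Put $Z=\Gamma+\log(nT)$. Then
$$D\le K^CZ,\qquad\Lambda\le K^CZ^6,\qquad Q\le K^CZ^{14}/\varepsilon^2,\qquad\log(1/\tau)\le K^CZ^2 .$$
The covering number $\mathcal N(\varepsilon)$ of $\mathcal F_T$, in the maximum norm on the sample, therefore satisfies
$$\log\mathcal N(\varepsilon)\le K^CZ^{16}/\varepsilon^2\qquad(1/n\le\varepsilon\le1).$$

**Step 4: the entropy integral.** We have $|f|\le K\Gamma$ by (B.2), and $\mathcal N(\varepsilon)\le\mathcal N(1)$ for $\varepsilon\ge1$. Dudley's bound [5, Lemma A.5] gives
$$\mathfrak R_S(\mathcal F_T)\le\frac Cn+\frac C{\sqrt n}\int_{1/n}^{K\Gamma}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\le\frac{K^CZ^8(\log n+K\Gamma)}{\sqrt n}.$$
This is at most $e^{CB^2}Z^9/\sqrt n$. ∎

### C.2. Proof of Theorem 2

Take $\tau$-nets, in the Frobenius or Euclidean norm, inside the constraint sets of $U$, $W$ and $v$. Together they have at most $(3B\Gamma/\tau)^{4d(d+d_x)}$ elements. For each unit, take the net of Lemma B.2 with $\alpha=1$ and $R=2BK\Gamma$.

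Given a network, let $(U',W',v',\Phi')$ be its approximation in these nets. On any input sequence, let $h'=\Phi'(a')$ with $a'=U'h'+W'x$, and put $h''=\Phi(a')$. By (B.2), the signals $a'$ are bounded by $R$, so $\|h''-h'\|_*\le\sqrt d\,\tau$. Moreover, $a'=Uh''+Wx+\xi$, where
$$\xi=(U'-U)h'+(W'-W)x+U(h'-h''),\qquad\|\xi\|_*\le\tau(K\Gamma+1+B\sqrt d).$$
Lemma B.3 gives $\|h''-h\|_*\le K\|\xi\|_*$. The two outputs thus differ by at most $5K^2\Gamma\sqrt d\,\tau$. Setting this equal to $\varepsilon$ and counting proves the theorem. ∎

## Appendix D. Proofs of the lower bounds

### D.1. Folding implies shattering

All biases are zero, so zero inputs preserve the zero state. The output is the value $h^\circ$ of one distinguished unit.

Each gate that we use, and each candidate, has its own *control* coordinate in the input, with weight $\Gamma_0$. We use finitely many control vectors and one scalar offset in $[-1,1]$. For large $\Gamma_0$, independent of $T$ and $N$, all of them are produced by inputs of norm at most $1/2$. The other $N$ input coordinates enter the candidate of the distinguished unit with weights $w_1,\dots,w_N$.

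**Lemma D.1.** *Suppose that a set $\mathcal K$ of states has the following properties.*

*(i) A fixed word of $P$ controls maps $\mathcal K$ into itself. It ends with $h^\circ\ge1/2$ if it starts with $|h^\circ|=1/8$, and with $h^\circ\le-1/2$ if it starts with $|h^\circ|=3/8$.*

*(ii) From the zero state, one step with a fixed control and an offset $y\in[-1,1]$ in the distinguished candidate leads into $\mathcal K$. The resulting values of $h^\circ$ cover $[-3/8,3/8]$.*

*Then, for $T\ge2LP$ and $N\le4^L$, the networks with $\|w\|\le2$ shatter $NL$ sequences.*

**Proof.** Let $\varphi_l(y)$ be the output after the step in (ii) and $l$ copies of the word. It is continuous in $y$. Call a closed interval *$l$-full* if its image under $\varphi_l$ contains $[-3/8,3/8]$. The interval $[-1,1]$ is $0$-full.

An $l$-full interval contains two disjoint closed intervals that $\varphi_l$ maps onto $[1/8,3/8]$ and $[-3/8,-1/8]$, respectively. By (i), both are $(l+1)$-full. Hence there are $2^L$ disjoint $L$-full intervals. One of them has length at most $2^{1-L}$. Let $q$ be its midpoint. Continuing the subdivision, for any signs $\epsilon_0,\dots,\epsilon_{L-1}$ we find $y$ with $|y-q|\le2^{-L}$ and $\epsilon_l\varphi_{L+l}(y)\ge1/8$ for all $l<L$.

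For $j\le N$ and $0\le l<L$, define $X_{j,l}$ as follows. It begins with as many zero inputs as are needed to reach length $T$. Next comes the step in (ii), with offset $q$ and with the $j$-th additional coordinate equal to $1/2$. It ends with $L+l$ copies of the word. Its output is $\varphi_{L+l}(q+w_j/2)$. Every labeling is therefore realized with $|w_j|\le2^{1-L}$, and then $\|w\|\le2$. ∎

### D.2. Proof of Theorem 3

**The weights.** Let $k$ be the power of two in $[16/s^2,32/s^2)$, and put $g=s\sqrt k/2\ge2$. Let $m$ be the least integer with $(3/2)^{m-1}\ge100/s^2$. Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $k$. Each of its rows has at least $k/2$ entries equal to $1$.

Besides the distinguished unit there are $m$ blocks of $k$ units. Set $U_z=0$, and let $U_c$ consist of the following connections, each multiplied by $s/\sqrt k$:

- weight $1$ from the distinguished unit to every unit of block $1$;
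- the matrix $\mathsf H$ from block $l$ to block $l+1$, for $l<m$;
- weight $1$ from the first half of block $m$, and $-1$ from its second half, to the distinguished unit.

This matrix is block-cyclic, and each of its nonzero blocks has spectral norm $s$. So $\|U\|_{\rm op}=s$ and $\|U\|_F^2=2s^2+(m-1)s^2k\le32m$. The width is $1+mk$, and $m\le C\log(2/s)$.

**Ideal writes.** We first allow the gates to equal $0$ or $1$. A *write* to unit $i$ with offset $q$ replaces $h_i$ by $\tanh((U_ch)_i+q)$ and leaves the other units unchanged. The offset $q=+\infty$ sets the unit to $1$. Define the odd increasing functions
$$F_1(y)=\tanh(sy/\sqrt k),\qquad F_{l+1}(y)=\tanh(gF_l(y)).$$

For any threshold $\vartheta$, a fixed sequence of writes sets unit $i$ of block $l$ to $F_l(h^\circ-\vartheta)$, while changing only that unit and blocks $1,\dots,l-1$. For $l=1$, one write with offset $-s\vartheta/\sqrt k$ does this. For $l>1$, choose $k/2$ indices $j$ with $\mathsf H_{ij}=1$. Set those units of block $l-1$ to $F_{l-1}(h^\circ-\vartheta)$ one at a time, and set its other units to $1$. Then write to unit $i$ with the offset that cancels the constant units.

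Our word sets the first half of block $m$ with $\vartheta=-1/4$ and the second half with $\vartheta=1/4$. It then writes to the distinguished unit with offset $-7g/8$. Its length is $P\le(2k)^m$. From any state in $[-1,1]^d$, it replaces $h^\circ$ by
$$\tanh\Big(g\big[F_m(h^\circ+\tfrac14)-F_m(h^\circ-\tfrac14)-\tfrac78\big]\Big).\tag{D.1}$$

We have $F_1(1/8)\ge s^2/100$, and $\tanh(2y)\ge\min\{3y/2,3/4\}$ for $y\ge0$. Hence $3/4\le F_m(y)<1$ for $y\ge1/8$. The bracket in (D.1) is therefore at least $5/8$ when $|h^\circ|=1/8$, and at most $-5/8$ when $|h^\circ|=3/8$. In these two cases, (D.1) is above $3/4$ and below $-3/4$, respectively.

**Actual gates.** Give the written unit the gate argument $\beta$ and all other units $-\beta$, and replace infinite offsets by $\beta$. As $\beta\to\infty$, each step converges uniformly on $\mathcal K=[-1,1]^d$ to its continuous ideal version. So does the composition of the $P$ steps. Property (i) thus holds for some finite $\beta$ depending only on $s$.

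With the zero control, the first step gives $h^\circ=\frac12\tanh y$. Since $\frac12\tanh1>3/8$, property (ii) holds. Lemma D.1 proves the theorem for the UGRNN, with $\Gamma^2=2d\Gamma_0^2+4$.

For the GRU, set $U_r$, $W_r$ and $b_r$ to zero, so that $r_t=1/2$. Use the construction for $s/2$ and double $U_c$. ∎

### D.3. Proof of Corollary 2

(a) Take $c=e^{-3000}$. Since $\|U\|_F\le s\sqrt d$, we may use $B=\max\{1,c\sqrt{\log d}\}$. We have $s\le\min\{c,d^{-1/4}\}\le e^{-3000B^2}$, so Assumption 3 holds. Shattering $M$ sequences forces every $1/16$-cover to have at least $2^M$ elements. The claim follows from Theorem 2.

(b) Apply Theorem 3 with spectral bound $C\sqrt{\log d/d}$. For a large constant $C$, the required width is at most $d$, and the remaining units are left unconnected. ∎

### D.4. Proof of Theorem 4

Denote the three units by $h^\circ,h^+,h^-$. The gates depend only on the controls. In $U_c$, the weights from $h^\circ$ to $h^\pm$ are $s/2$, and those from $h^\pm$ to $h^\circ$ are $\pm s/2$. Thus $\|U\|_F=s$.

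With ideal gates and $\mathsf o_t=1$, a unit can be held, cleared, or incremented by its candidate. Let $F(y)=\tanh(M\tanh(sy/2))$, with the integer $M$ so large that $F(1/8)\ge3/4$. Our word first holds $h^\circ$, clears $h^\pm$, and increments them $M$ times with offsets $\pm s/8$. It then holds $h^\pm$, clears $h^\circ$, and increments it $M$ times with offset $-7s/16$. This replaces $h^\circ$ by
$$F\big(F(h^\circ+\tfrac14)-F(h^\circ-\tfrac14)-\tfrac78\big).$$
As before, this is at least $3/4$ when $|h^\circ|=1/8$, and at most $-3/4$ when $|h^\circ|=3/8$. All final memories lie in $[-M,M]$.

Now use gate arguments $\pm\beta$. Let $\mathcal K$ contain the states with memories in $[-M-1,M+1]$ and $h=\sigma(\beta)\tanh\bar h$. Uniform convergence as $\beta\to\infty$ gives property (i) for large $\beta$. With the input and output gates open, the first step gives $h^\circ\to\tanh(\tanh y)$, and $\tanh(\tanh1)>3/8$ gives property (ii). Lemma D.1 completes the proof. ∎
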